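\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\tp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ci}{\perp\!\!\!\perp}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\vecc}{\mathbf{vec}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\diag}{\mathbf{diag}}

\title{\LARGE \bf
Decentralized Control of Switched Linear Systems with Unreliable Communication: Markovian Local Modes and the Limits of Linear Optimality}
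\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a networked control system made of one global plant and $N$ local plants, each with switched linear dynamics and its own controller. The global state and mode are public. Each local state and mode is private and is sent to the global controller over a packet-drop link whose output all controllers see. The controllers jointly minimize a mode-dependent quadratic cost. Asghari, Ouyang and Nayyar solved the finite horizon problem for $N=1$ with modes and drops that are independent over time. We solve it for every $N$ under a conditional independence assumption that allows Markovian local modes, bursty links and mode-dependent drops. The optimal actions are linear in the local states and in a bank of common estimates, one for each possible value of each local mode, with gains given by explicit Riccati recursions. We then show that the assumption is exact when the links are independent of the modes and every drop pattern is possible: strategies that are affine in the continuous observations are optimal for all time-varying plants and costs if and only if it holds. We also show that the dimension of the bank cannot be reduced in general by a controller with continuous memory. Finally, we find the optimal average cost for time-invariant systems with nondegenerate noise and irreducible Markov switching that satisfies the assumption and starts with all links up.
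\end{abstract}

\section{Introduction}

In networked control systems (NCSs) such as robot fleets, buildings and power networks, several controllers act on different data and exchange it over links that lose packets \cite{Hespanha,Schenato}. The subsystems also change their operating modes, and a change is often seen only locally. Modes usually persist: an actuator that is faulty now is likely to be faulty at the next step. A controller that stops hearing from a subsystem is then uncertain about its state and its mode, and the two are correlated.

For a single controller that observes the mode, the theory of Markov jump linear systems handles such persistence \cite{Costa}. With several controllers, linear strategies can fail even without switching \cite{Witsenhausen}, and explicit solutions usually rest on a nested information structure \cite{HoChu,Yuksel}. Mishra, Langbort and Dullerud \cite{Mishra} treat locally known parameters that are correlated in time, under partially nested and one-step delayed sharing structures. Packet drops produce neither structure.

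The NCS of this paper has a global plant with controller $C^0$ and $N$ local plants with controllers $C^1,\dots,C^N$. The global plant and $C^0$ act on all local plants, and the cost may couple all states, actions and modes. Each local controller reports its current state and mode over a lossy link with acknowledgments. One may think of a base station coordinating robots whose modes describe their load or location. Such modes last for many steps and also affect the quality of the radio link.

The closest work is that of Asghari, Ouyang and Nayyar \cite{AON}, who introduced this model for $N=1$. They found the optimal finite horizon strategies when all modes and drops are mutually independent and identically distributed over time. Without modes, the problem has been solved for one local controller \cite{OAN16,LiangXu}, for several \cite{AON19,Afshari}, over an infinite horizon \cite{OAN21}, and with multiplicative noise \cite{Qi}. All these solutions use one common estimate of each local state. In \cite{AON} this relies on the local state and mode being conditionally independent given the common information, which generally fails when the mode has memory.

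We obtain the following results.
\begin{enumerate}
\item We find explicit optimal strategies for every $N$, provided that each current local mode is a sufficient summary of its own past (Assumption~\ref{as:suff}, Theorem~\ref{thm:main}). For $N=1$ this covers every joint Markov chain of modes and link states. If packets also carry the modes that were missed, it covers every joint law.
\item For links that are independent of the modes and can produce every drop pattern, we characterize the mode laws under which affine strategies are optimal for all time-varying plants and costs (Theorem~\ref{thm:iff}). Independent Markov chains qualify. Modes that are independent over time but correlated across local plants, given the global mode, do not.
\item Our solution keeps one estimate per value of the local mode. Already for $N=1$, a continuous memory of smaller dimension does not suffice in general (Proposition~\ref{prop:memory}).
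\item For time-invariant Markov models satisfying Assumptions~\ref{as:suff} and~\ref{as:inf}, we find the optimal average cost and, when it is finite, time-invariant strategies that attain it (Theorem~\ref{thm:inf}).
\end{enumerate}

The proofs build on several earlier ideas. The split into common and private information is from \cite{NMT}. Conditioning the local \emph{action} on the local mode is from \cite{AON}; we condition the state as well. Orthogonal projection and completion of squares were used for the model without modes in \cite{Afshari}. Enlarging the information and checking that the optimum ignores the addition is the method of \cite{Yuksel}. Assumption~\ref{as:suff} is in the spirit of sufficient private information \cite{Tavafoghi}. Mode-indexed moments are standard in \cite{Costa}, and our estimator has the mixing step of \cite{Blom}. The converse uses signaling by quantization, as in \cite{Witsenhausen,MitterSahai}.

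\subsection{Notation}
Subscripts refer to time and superscripts to plants. We write $X_{s:t}=(X_s,\dots,X_t)$, which is empty if $t<s$, and use $X^{0:N}$ similarly. The superscript $-n$ stands for all indices in $\{0,\dots,N\}$ other than $n$, and $\N=\{1,\dots,N\}$. The operator $\vecc$ stacks vectors, and $QF(G,x)=x^\tp Gx$. PSD and PD mean symmetric positive semi-definite and positive definite. We write $\alpha\ci\beta\mid\gamma$ for conditional independence. Conditional probabilities given discrete variables are used only at values of positive probability, and equalities between random variables hold almost surely.

\subsection{Organization}
Section~\ref{sec:model} states the problem. Section~\ref{sec:relaxed} relaxes its information structure, and Section~\ref{sec:decomp} decomposes the relaxed cost. Section~\ref{sec:opt} gives the optimal strategies. The converse is in Section~\ref{sec:iff}, the infinite horizon problem in Section~\ref{sec:inf}, and closing remarks in Section~\ref{sec:conclusion}. Proofs are collected in the Appendices.

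\section{System Model and Problem Formulation}
\label{sec:model}

Plant $n\in\{0,\dots,N\}$ has state $X^n_t\in\R^{d^n_X}$ and mode $M^n_t$ in a finite set $\mathcal{M}^n_t$. Controller $C^n$ applies $U^n_t\in\R^{d^n_U}$. With $S^n_t=\vecc(X^n_t,U^n_t)$, the dynamics are
\begin{align}
X^0_{t+1}&=D^{00}_t(M^0_t)S^0_t+W^0_t,\label{eq:dyn0}\\
X^n_{t+1}&=D^{n0}_t(M^0_t,M^n_t)S^0_t\notag\\
&\quad+D^{nn}_t(M^0_t,M^n_t)S^n_t+W^n_t,\quad n\in\N,\label{eq:dynn}
\end{align}
where $D^{nj}_t=[A^{nj}_t\;\;B^{nj}_t]$. We omit the arguments of a matrix when they are the current modes. The vectors $X^n_0$ and $W^n_t$ are mutually independent with finite second moments, and each $W^n_t$ has zero mean. They need not be Gaussian.

The link of $C^n$, $n\in\N$, has state $\Gamma^n_t\in\{0,1\}$ and output
\begin{align}
(Z^n_t,\tilde Z^n_t)=
\begin{cases}
(X^n_t,M^n_t)&\text{if }\Gamma^n_t=1,\\
(\emptyset,\emptyset)&\text{if }\Gamma^n_t=0.
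\end{cases}
\end{align}
Let $M_t=M^{0:N}_t$, $\Gamma_t=\Gamma^{1:N}_t$ and $\Omega_t=(M_t,\Gamma_t)$. The \emph{switching process} $(\Omega_t)_{t\ge0}$ is uncontrolled and is independent of the initial states and noises.

As in \cite{AON,AON19}, the local controllers learn the link outputs before they act. The information sets are
\begin{align}
H^0_t&=\{X^0_{0:t},M^0_{0:t},Z^{1:N}_{0:t},\tilde Z^{1:N}_{0:t},U^0_{0:t-1}\},\notag\\
H^n_t&=H^0_t\cup\{X^n_{0:t},M^n_{0:t},U^n_{0:t-1}\},\quad n\in\N.
\end{align}
A strategy profile $\lambda$ consists of Borel maps $U^n_t=\lambda^n_t(H^n_t)$ under which all actions have finite second moments.

Let $X_t=\vecc(X^{0:N}_t)$, $U_t=\vecc(U^{0:N}_t)$ and $S_t=\vecc(X_t,U_t)$. The cost over the horizon $T$ is
\begin{align}
J_T=\ee\sum_{t=0}^T QF(C_t,S_t),
\label{eq:cost}
\end{align}
where $C_t=\diag(Q_t(M_t),R_t(M_t))$ with $Q_t$ PSD and $R_t$ PD. We write $C^{nn}_t$ for the principal submatrix of $C_t$ that corresponds to $S^n_t$.

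\begin{problem}\label{pb:main}
Minimize $J_T$ over all strategy profiles.
\end{problem}

The discrete part of the common information $H^0_t$ is
\[
Y_t=(M^0_{0:t},\tilde Z^{1:N}_{0:t}).
\]
It determines $\Gamma_{0:t}$, and $Y_{t+1}$ is a function of $(Y_t,\Omega_{t+1})$. Our condition on the switching process is the following.

\begin{assumption}\label{as:suff}
For all $n\in\N$ and $t\ge1$,
\begin{align}
M^n_{0:t-1}\ci(M^{-n}_{0:t},\Omega_{t+1})\mid(Y_t,M^n_t).
\end{align}
\end{assumption}

\begin{lemma}\label{lm:examples}
Assumption~\ref{as:suff} holds in each of these cases.

(a) $N=1$ and $(\Omega_t)$ is a Markov chain.

(b) The variable $M^0_0$ and the pairs $(M^n_0,\Gamma^n_0)$, $n\in\N$, are independent, and $\prob(\Omega_{t+1}=(m,\gamma)\mid\Omega_{0:t})$ equals
\[
p^0_t(m^0\mid M^0_t)\prod_{n\in\N}p^n_t(m^n,\gamma^n\mid M^0_t,M^n_t,\Gamma^n_t)
\]
for some probability kernels $p^n_t$.

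(c) The links are independent of the modes, and for all $n\in\N$ and $t\ge1$,
\begin{align}
M^n_{0:t-1}\ci(M^{-n}_{0:t},M_{t+1})\mid(M^0_{0:t},M^n_t).
\label{eq:star}
\end{align}

(d) For all $n\in\N$ and $t\ge 1$, $M^n_t$ determines $M^n_{0:t-1}$.
\end{lemma}
\begin{proof}
The cases are checked in Appendix~\ref{app:prelim}.
\end{proof}

Case (b) contains the switching process of \cite{AON}. It also allows a drop to carry information about the hidden mode.

\section{Relaxed Problem}
\label{sec:relaxed}

We now let a successful transmission reveal everything that its sender could know. Put $W^n_{-1}=X^n_0$. Let $\tau^n_t$ be the last time $s\le t$ with $\Gamma^n_s=1$, or $-1$ if there is none. Let
\[
\Xi^n_t=M^n_{0:\tau^n_t},\qquad \Lambda^n_t=W^n_{-1:\tau^n_t-1}.
\]
Define the filtrations
\begin{align*}
\F^0_t&=\sigma(Y_t,W^0_{-1:t-1},\Xi^{1:N}_t,\Lambda^{1:N}_t),\\
\F^n_t&=\F^0_t\vee\sigma(M^n_{0:t},W^n_{-1:t-1}),\quad n\in\N.
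\end{align*}
They do not depend on the strategies. A \emph{relaxed control} is a square integrable process $(U_t)$ such that each $U^n_t$ is $\F^n_t$-measurable.

\begin{problem}[Relaxed Problem]\label{pb:relaxed}
Minimize $J_T$ over all relaxed controls, subject to \eqref{eq:dyn0}--\eqref{eq:dynn}.
\end{problem}

\begin{lemma}\label{lm:relax}
Under any relaxed control, $X^n_t$ is $\F^n_t$-measurable for $0\le n\le N$, and $Z^{1:N}_t$ is $\F^0_t$-measurable. Every strategy profile generates a relaxed control.
\end{lemma}
\begin{proof}
The induction is given in Appendix~\ref{app:prelim}.
\end{proof}

To compare what $C^n$ knows with the rest of the system, we use
\[
\G^n_t=\F^0_t\vee\sigma(M^n_t,M^{-n}_{0:t},\Omega_{t+1},W^{-n}_{-1:t}),\quad n\in\N.
\]
This $\sigma$-field contains $\F^j_t$ for every $j\ne n$. Assumption~\ref{as:suff} enters the solution only through the next lemma.

\begin{lemma}\label{lm:ci}
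Under Assumption~\ref{as:suff}, the following hold for $n\in\N$.

(i) $\F^n_t\ci\G^n_t\mid(\F^0_t,M^n_t)$.

(ii) The law of $(M_t,\Omega_{t+1})$ given $\F^0_t$ is its law given $Y_t$. Its law given $\F^n_t$ is its law given $(Y_t,M^n_t)$.

(iii) On $\{\Gamma^n_{t+1}=0\}$, the law of $M^n_t$ given $(\F^0_{t+1},M^n_{t+1})$ is $\beta^n_t(\cdot\mid M^n_{t+1})$, where
\begin{align}
\beta^n_t(m\mid m')=\prob(M^n_t=m\mid Y_{t+1},M^n_{t+1}=m').
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:ci}.
\end{proof}

\section{Riccati Recursions based on a Mode-Conditioned Decomposition}
\label{sec:decomp}

In this section Assumption~\ref{as:suff} is in force and the relaxed control is arbitrary.

\subsection{Decomposition of states and actions}
Call $m$ a \emph{possible} mode of plant $n\in\N$ at time $t$ if $\prob(M^n_t=m\mid Y_t)>0$. For each possible $m$, let
\begin{align}
\hat S^n_t(m)=\begin{bmatrix}\hat X^n_t(m)\\ \hat U^n_t(m)\end{bmatrix}
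=\frac{\ee[S^n_t\ind_{\{M^n_t=m\}}\mid\F^0_t]}{\prob(M^n_t=m\mid Y_t)}.
\end{align}
By Lemma~\ref{lm:ci}(ii), $\hat S^n_t(M^n_t)=\ee[S^n_t\mid\F^0_t,M^n_t]$. The residual
\[
\tilde S^n_t=\vecc(\tilde X^n_t,\tilde U^n_t)=S^n_t-\hat S^n_t(M^n_t)
\]
is $\F^n_t$-measurable. Stacking over $n\in\N$ and possible $m$, define
\begin{align*}
\hat X_t&=\vecc\big(X^0_t,(\hat X^n_t(m))_{n,m}\big),\\
\hat U_t&=\vecc\big(U^0_t,(\hat U^n_t(m))_{n,m}\big),
\end{align*}
and $\hat S_t=\vecc(\hat X_t,\hat U_t)$. These vectors are $\F^0_t$-measurable, and their dimensions depend on $Y_t$. If $\Gamma^n_t=1$, plant $n$ has one possible mode, and its block in $\hat X_t$ is $X^n_t$.

Let $L_t$ be the $0$--$1$ matrix that selects from $\hat S_t$ the blocks of plant $0$ and the blocks of the true modes $M^n_t$. It is a function of $(Y_t,M_t)$. Thus $S_t$ is the sum of $L_t\hat S_t$ and the residuals $\tilde S^n_t$, each padded with zeros.

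\subsection{Dynamics of the components}
Define the predictions $\bar X^0_{t+1}=D^{00}_tS^0_t$ and
\begin{align}
\bar X^n_{t+1}(m)=D^{n0}_t(M^0_t,m)S^0_t+D^{nn}_t(M^0_t,m)\hat S^n_t(m),
\label{eq:pred}
\end{align}
and their mixtures
\begin{align}
\check X^n_{t+1}(m')=\sum_m\beta^n_t(m\mid m')\,\bar X^n_{t+1}(m).
\label{eq:mix}
\end{align}
Let $\varepsilon^0_t=W^0_t$ and $\varepsilon^n_t=D^{nn}_t\tilde S^n_t+W^n_t$. Then $X^0_{t+1}=\bar X^0_{t+1}+\varepsilon^0_t$ and $X^n_{t+1}=\bar X^n_{t+1}(M^n_t)+\varepsilon^n_t$.

\begin{lemma}\label{lm:est}
For $n\in\N$ we have $\ee[\tilde S^n_t\mid\G^n_t]=0$ and $\ee[\varepsilon^n_t\mid\G^n_t]=0$. Moreover, with $\check X^n_0(m)=\ee[X^n_0]$,
\begin{align}
\hat X^n_t(m)=
\begin{cases}
Z^n_t&\text{if }\Gamma^n_t=1,\\
\check X^n_t(m)&\text{if }\Gamma^n_t=0.
\end{cases}
\label{eq:est}
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
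\end{proof}

Let $\chi_t=\vecc(\hat X_t,\tilde X^1_t,\dots,\tilde X^N_t)$. By Lemma~\ref{lm:est},
\begin{align}
\chi_{t+1}=\Phi_t\hat S_t+\sum_{n=0}^NE^n_{t+1}\varepsilon^n_t,
\label{eq:chi}
\end{align}
with the following matrices. The matrix $\Phi_t$ represents the linear map of $\hat S_t$ that puts $\bar X^0_{t+1}$ in the block $X^0_{t+1}$ and fills the blocks of plant $n\in\N$ as follows:
{\small
\[
\begin{array}{c|c|c}
\Gamma^n_{t+1}&\text{block }\hat X^n_{t+1}(m')&\text{block }\tilde X^n_{t+1}\\ \hline
1&\bar X^n_{t+1}(M^n_t)&0\\
0&\check X^n_{t+1}(m')&\bar X^n_{t+1}(M^n_t)-\check X^n_{t+1}(M^n_{t+1})
\end{array}
\]}%
The $0$--$1$ matrix $E^n_t$ places a vector in the single block of plant $n$ in $\hat X_t$ if $n=0$ or $\Gamma^n_t=1$, and in the block $\tilde X^n_t$ otherwise. Both $\Phi_t$ and $E^n_{t+1}$ are functions of $(Y_t,M_t,\Omega_{t+1})$ and do not depend on the control.

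\subsection{Recursions and decomposition of the cost}
We define matrices $P_t$, which depend on $Y_t$, and $\tilde P^n_t$, which depend on $(Y_t,M^n_t)$. Write
\[
\bP_t=\diag(P_t,\tilde P^1_t,\dots,\tilde P^N_t),\quad
\Pi^n_t=(E^n_t)^\tp\bP_tE^n_t.
\]
Start from $\bP_{T+1}=0$, and for $t=T,\dots,0$ set
\begin{align}
G_t&=\ee[L_t^\tp C_tL_t+\Phi_t^\tp\bP_{t+1}\Phi_t\mid Y_t],\label{eq:G}\\
\tilde G^n_t&=\ee[C^{nn}_t+(D^{nn}_t)^\tp\Pi^n_{t+1}D^{nn}_t\mid Y_t,M^n_t].\label{eq:Gt}
\end{align}
These expectations are finite sums over $(M_t,\Omega_{t+1})$. Partition both matrices into state ($X$) and action ($U$) blocks, and set
\begin{align}
K_t&=-(G^{UU}_t)^{-1}G^{UX}_t,\notag\\
P_t&=G^{XX}_t+G^{XU}_tK_t,\label{eq:P}\\
\tilde K^n_t&=-(\tilde G^{n,UU}_t)^{-1}\tilde G^{n,UX}_t,\notag\\
\tilde P^n_t&=\tilde G^{n,XX}_t+\tilde G^{n,XU}_t\tilde K^n_t.\label{eq:Pt}
\end{align}

\begin{theorem}\label{thm:identity}
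Under Assumption~\ref{as:suff}, $G^{UU}_t$ and $\tilde G^{n,UU}_t$ are PD and $\bP_t$ is PSD. Every relaxed control has cost $J_T=J^*_T+\sum_{t=0}^T\delta_t$, where
\begin{align}
J^*_T&=\ee QF(\bP_0,\chi_0)\notag\\
&\quad+\sum_{t=0}^T\sum_{n=0}^N\tr\big(\ee[\Pi^n_{t+1}]\cov(W^n_t)\big)
\label{eq:Jstar}
\end{align}
does not depend on the control, and
\begin{align*}
\delta_t&=\ee QF(G^{UU}_t,\hat U_t-K_t\hat X_t)\\
&\quad+\sum_{n\in\N}\ee QF(\tilde G^{n,UU}_t,\tilde U^n_t-\tilde K^n_t\tilde X^n_t).
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\section{Optimal Control Strategies}
\label{sec:opt}

All the terms $\delta_t$ can be made zero with the original information. This gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:suff}, the following profile is optimal for Problem~\ref{pb:main}. Every controller computes $\hat X_t$ from the common information by \eqref{eq:pred}--\eqref{eq:est}, using
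\begin{align}
\hat U_t=K_t\hat X_t.
\label{eq:opt0}
\end{align}
Controller $C^0$ applies the block $U^0_t$ of $\hat U_t$, and $C^n$ applies
\begin{align}
U^n_t=\hat U^n_t(M^n_t)+\tilde K^n_t\big(X^n_t-\hat X^n_t(M^n_t)\big).
\label{eq:optn}
\end{align}
Under this profile, $\hat X^n_t(m)=\ee[X^n_t\mid H^0_t,M^n_t=m]$. Problems~\ref{pb:main} and~\ref{pb:relaxed} both have optimal cost $J^*_T$, and all optimal profiles generate the same actions.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The only private data in \eqref{eq:optn} are $X^n_t$ and $M^n_t$. In the model of \cite{AON}, $\beta^1_t(m\mid m')$ does not depend on $m'$. The estimates $\hat X^1_t(m')$ then coincide, and we recover the single estimator of that paper.
\end{remark}

\begin{remark}\label{rm:history}
Since the two problems have the same value, richer packets cannot lower the cost under Assumption~\ref{as:suff}. If the assumption fails, let each packet also carry the local modes missed since the last reception. This replaces $M^n_t$ by $M^n_{0:t}$. By Lemma~\ref{lm:examples}(d), Theorem~\ref{thm:main} solves the modified problem for \emph{every} law of the switching process. The number of estimates may then grow exponentially with the length of the current outage.
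\end{remark}

With Markov switching, the gains depend on $Y_t$ only through a finite-dimensional filter.

\begin{lemma}\label{lm:filter}
Suppose that $(\Omega_t)$ is a Markov chain, and let $\pi_t=\prob(\Omega_t\in\cdot\mid Y_t)$. Then $\pi_{t+1}$ is a function of $(\pi_t,\Omega_{t+1})$. The matrices $P_t,K_t$ are functions of $\pi_t$, and $\tilde P^n_t,\tilde K^n_t$ are functions of $(\pi_t,M^n_t)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:prelim}.
\end{proof}

For example, let the modes be independent Markov chains on $\kappa^n$ values, with independent Bernoulli links. Then $\pi_t$ is fixed by $M^0_t$ and, for each $n$, the last received mode and its age. It takes at most $\kappa^0\prod_{n\in\N}(1+(t+1)\kappa^n)$ values. The offline computation is therefore polynomial in $T$ for fixed $N$, although this count is exponential in $N$.

We next consider online memory. Say that $C^0$ has \emph{continuous memory of dimension $q$} if it keeps a vector $\eta_t\in\R^q$, with $\eta_0$ constant, and computes $(U^0_t,\eta_{t+1})$ from $(t,Y_t,\eta_t,X^0_t,Z^{1:N}_t)$ by a map that is continuous for each fixed $(t,Y_t)$. If plant $n$ has $\kappa^n$ modes, storing the predictions \eqref{eq:pred} implements Theorem~\ref{thm:main} with $q=\sum_{n\in\N}\kappa^nd^n_X$.

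\begin{proposition}\label{prop:memory}
For all $\kappa,d\ge1$ there is an instance of Problem~\ref{pb:main} with $N=1$, $d^0_X=d^1_X=d$, a Markovian local mode on $\kappa$ values and a Bernoulli link, in which no optimal profile lets $C^0$ use continuous memory of dimension less than $\kappa d$.
\end{proposition}
\begin{proof}
The instance is built in Appendix~\ref{app:memory}.
\end{proof}

\section{Necessity of the Condition on the Modes}
\label{sec:iff}

Call a profile \emph{switched affine} if each action is an affine function of the continuous variables in the controller's information, with coefficients that may depend arbitrarily on its discrete variables. The profile of Theorem~\ref{thm:main} is switched affine.

Fix $N$ and the switching process. By a \emph{system} we mean a choice of the horizon, the dimensions, the time-varying matrices in \eqref{eq:dyn0}, \eqref{eq:dynn} and \eqref{eq:cost}, and the laws of the initial states and noises.

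\begin{theorem}\label{thm:iff}
Suppose that the links are independent of the modes and that every finite sequence of link states has positive probability. The following are equivalent.

(a) Condition \eqref{eq:star} holds for all $n\in\N$ and $t\ge1$.

(b) For every system, Problem~\ref{pb:main} has a switched affine optimal profile.

(c) For every system with Gaussian, possibly degenerate, initial states and noises, the infimum of $J_T$ over switched affine profiles equals its infimum over all profiles.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:iff}.
\end{proof}

When \eqref{eq:star} fails, a mode whose packet was lost can remain useful to $C^0$ after a later packet arrives. The local controller can then encode that mode in its state, and a nonlinear decoder recovers it more cheaply than any affine one.

\begin{remark}
For $N=1$ and a constant global mode, \eqref{eq:star} says exactly that $(M^1_t)$ is a Markov chain. If the vectors $M_t$ are i.i.d.\ over time, it says exactly that $M^1_t,\dots,M^N_t$ are conditionally independent given $M^0_t$. So for $N\ge2$, independence over time is neither necessary nor sufficient for (b).
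\end{remark}

\section{Infinite Horizon Problem}
\label{sec:inf}

We now minimize the average cost $\limsup_{T\to\infty}J_T/(T+1)$.

\begin{assumption}\label{as:inf}
The mode sets and the matrices do not depend on $t$, and $\cov(W^n_t)=\Sigma^n$ is PD for $0\le n\le N$. The process $(\Omega_t)$ is an irreducible time-homogeneous Markov chain. It starts from a state $\omega^\circ$ in which all links are up.
\end{assumption}

By Lemma~\ref{lm:filter}, $\Theta_t=(\pi_t,\Omega_t)$ is a time-homogeneous Markov chain on the countable set of values that it can reach. It returns to its initial value $\theta^\circ$ whenever $\Omega_t=\omega^\circ$, because all modes are then observed. Hence it is irreducible and positive recurrent. Let $\nu$ be its invariant law.

For the horizon $T$ we can write $\bP_t=\bP_{[k]}(\Theta_t)$ and $\Pi^n_t=\Pi^n_{[k]}(\Theta_t)$, with functions that depend only on $k=T+1-t$. Let
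\[
h_k(\theta)=\sum_{n=0}^N\tr\big(\Pi^n_{[k]}(\theta)\Sigma^n\big),\quad
\rho_k=\sum_\theta\nu(\theta)h_k(\theta).
\]

\begin{theorem}\label{thm:inf}
Under Assumptions~\ref{as:suff} and~\ref{as:inf}, $\rho_k$ is nondecreasing, and its limit $\rho\in[0,\infty]$ is the optimal average cost. If $\rho<\infty$, then $\bP_{[k]}$ converges pointwise to a fixed point of \eqref{eq:G}--\eqref{eq:Pt}, and the strategies \eqref{eq:opt0}--\eqref{eq:optn} with the limiting gains are optimal.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:inf}.
\end{proof}

No stabilizability or detectability is assumed. On the other hand, the criterion $\rho<\infty$ is not a closed-form threshold like the one found in \cite{OAN21} for systems without modes.

\section{Conclusion}
\label{sec:conclusion}

We obtained optimal strategies for a switched NCS with any number of local controllers, when each current local mode summarizes its own past in the sense of Assumption~\ref{as:suff}. The controllers share one state estimate for each possible local mode, and each local controller adds feedback on its own residual. For links that are independent of the modes and can produce every drop pattern, condition \eqref{eq:star} is necessary and sufficient for switched affine strategies to be optimal for all systems. We leave open the case of unreliable acknowledgments and a finite test for finiteness of the average cost.

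\appendices

\section{Preliminary Results}
\label{app:prelim}

We use two standard rules of conditional independence.
\begin{itemize}
\item[(R1)] If $\alpha\ci\beta\mid\gamma$ and $\alpha\ci\beta'\mid(\beta,\gamma)$, then $\alpha\ci(\beta,\beta')\mid\gamma$.
\item[(R2)] If $\alpha\ci\beta\mid\gamma$, this remains true after a function of $(\alpha,\gamma)$ and a function of $(\beta,\gamma)$ are added to the conditioning.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lm:examples}]
In cases (a) and (b), $(\Omega_t)$ is Markov and $\Omega_t$ is a function of $(Y_t,M^n_t,M^{-n}_{0:t})$. So $M^n_{0:t-1}$ is independent of $\Omega_{t+1}$ given this triple. By (R1), it remains to show that
\[
M^n_{0:t-1}\ci M^{-n}_{0:t}\mid(Y_t,M^n_t).
\]
In case (a), $M^{-1}_{0:t}=M^0_{0:t}$ is part of $Y_t$. In case (b), fix a value of $(Y_t,M^n_t)$. This fixes $M^0_{0:t}$ and $\Gamma_{0:t}$, and it constrains each local mode history separately. The probability of a path $\Omega_{0:t}$ is then a constant times a product with one factor for each local history. Hence the local histories are conditionally independent.

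In case (c), independence of the links and \eqref{eq:star} give
\[
M^n_{0:t-1}\ci(M^{-n}_{0:t},\Omega_{t+1})\mid(M^0_{0:t},M^n_t,\Gamma_{0:t}).
\]
By (R2) we may add $\tilde Z^n_{0:t}$ and $(\tilde Z^j_{0:t})_{j\ne n}$ to the conditioning, which then becomes $(Y_t,M^n_t)$.

In case (d), the conditioning determines $M^n_{0:t-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:relax}]
Induction on \eqref{eq:dyn0}--\eqref{eq:dynn} shows that $X^n_t$ is $\F^n_t$-measurable. The event $\{\Gamma^n_t=1\}$ lies in $\F^0_t$, and on it $\F^n_t$ and $\F^0_t$ have the same trace. So $Z^n_t$ is $\F^0_t$-measurable.

Now take a strategy profile whose actions before time $t$ have the required measurability. The same argument shows that $H^n_t$ is $\F^n_t$-measurable for $0\le n\le N$. Hence so is $U^n_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:filter}]
The law of $(\Omega_t,\Omega_{t+1})$ given $Y_t$ is determined by $\pi_t$ and the transition matrix. Also, $Y_{t+1}$ consists of $Y_t$ and a fixed function $o(\Omega_{t+1})$. Hence $\pi_t$ determines the possible modes, and $(\pi_t,o(\Omega_{t+1}))$ determines $\pi_{t+1}$ and $\beta^n_t$ by Bayes' rule. So $L_t$, $\Phi_t$ and $E^n_{t+1}$ are functions of $(\pi_t,\Omega_t,\Omega_{t+1})$. Backward induction in \eqref{eq:G}--\eqref{eq:Pt} finishes the proof.
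\end{proof}

\section{Proof of Lemma \ref{lm:ci}}
\label{app:ci}

(i) Condition on a value of $(Y_t,M^n_t)$. This fixes all the times $\tau^j_t$. By Assumption~\ref{as:suff} and the independence of the noises, the variables
\begin{align*}
\alpha&=(M^n_{0:t-1},W^n_{-1:t-1}),\\
\alpha'&=(M^{-n}_{0:t},\Omega_{t+1},W^{-n}_{-1:t})
\end{align*}
are then independent. On the conditioning event, $\F^0_t$ is generated by $(f(\alpha),f'(\alpha'))$ for two coordinate projections $f,f'$. Likewise, $\F^n_t$ is generated by $(\alpha,f'(\alpha'))$ and $\G^n_t$ by $(f(\alpha),\alpha')$. Now apply (R2).

(ii) We show by induction that
\begin{align}
\Xi^n_t\ci M^n_t\mid Y_t.
\label{eq:ind1}
\end{align}
At $t=0$, $\Xi^n_0$ is a function of $Y_0$. Suppose \eqref{eq:ind1} holds at $t$. Given $(Y_t,M^n_t)$, the variable $\Xi^n_t$ is a function of $M^n_{0:t-1}$. So Assumption~\ref{as:suff}, which is trivial at $t=0$, and (R1) give
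\begin{align}
\Xi^n_t\ci(M^n_t,M^{-n}_{0:t},\Omega_{t+1})\mid Y_t.
\label{eq:ind2}
\end{align}
Fix a value of $Y_{t+1}$. If $\Gamma^n_{t+1}=1$, this value determines $M^n_{t+1}$. If $\Gamma^n_{t+1}=0$, then $\Xi^n_{t+1}=\Xi^n_t$, which is conditionally independent of $M^n_{t+1}$ by \eqref{eq:ind2} and (R2). This proves \eqref{eq:ind1} at $t+1$, so \eqref{eq:ind2} holds for all $t$.

By \eqref{eq:ind2}, given $Y_t$, each $\Xi^n_t$ is independent of the collection formed by the other $\Xi^j_t$ and $(M_t,\Omega_{t+1})$. Factoring out one $n$ at a time yields
\[
\Xi^{1:N}_t\ci(M_t,\Omega_{t+1})\mid Y_t.
\]
For a fixed value of $Y_t$, the remaining generators of $\F^0_t$ are fixed noise variables, which are independent of the switching process. This proves the first claim.

The pair $(M_t,\Omega_{t+1})$ is $\G^n_t$-measurable. By (i), its law given $\F^n_t$ is its law given $(\F^0_t,M^n_t)$. By the first claim and (R2), this is its law given $(Y_t,M^n_t)$.

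(iii) Condition on a value of $(Y_{t+1},M^n_{t+1})$ with $\Gamma^n_{t+1}=0$. By \eqref{eq:ind2} and (R2), $M^n_t$ is independent of $\Xi^n_t=\Xi^n_{t+1}$. The pair $(M^n_t,\Xi^n_{t+1})$ is a function of $M^n_{0:t}$. By Assumption~\ref{as:suff} at time $t+1$, this pair is independent of $(\Xi^j_{t+1})_{j\ne n}$. Hence $M^n_t$ is independent of $\Xi^{1:N}_{t+1}$. The noise variables in $\F^0_{t+1}$ can be added as in (ii).\hfill$\square$

\section{Proofs of Lemma \ref{lm:est} and Theorems \ref{thm:identity} and \ref{thm:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lm:est}]
Since $\tilde S^n_t$ is $\F^n_t$-measurable, Lemma~\ref{lm:ci}(i) gives
\[
\ee[\tilde S^n_t\mid\G^n_t]=\ee[\tilde S^n_t\mid\F^0_t,M^n_t]=0.
\]
The matrix $D^{nn}_t$ is $\G^n_t$-measurable and $W^n_t$ is independent of $\G^n_t$. Hence $\ee[\varepsilon^n_t\mid\G^n_t]=0$.

The first case of \eqref{eq:est} follows from Lemma~\ref{lm:relax}. At $t=0$, the second follows from the independence of $X^n_0$ from the other primitive variables.

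For later times, consider the event $\{\Gamma^n_{t+1}=0\}$. It lies in both $\F^0_{t+1}$ and $\G^n_t$. On it, the trace of $\F^0_{t+1}\vee\sigma(M^n_{t+1})$ is contained in that of $\G^n_t$. So $\ee[\varepsilon^n_t\mid\F^0_{t+1},M^n_{t+1}]=0$ there. Each $\bar X^n_{t+1}(m)$ is $\F^0_t$-measurable. By Lemma~\ref{lm:ci}(iii), on this event,
\[
\ee[X^n_{t+1}\mid\F^0_{t+1},M^n_{t+1}]=\check X^n_{t+1}(M^n_{t+1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Suppose that $\bP_{t+1}$ is PSD. Then $G_t$ and $\tilde G^n_t$ are PSD, and $\tilde G^{n,UU}_t$ is PD. Let $c>0$ be a lower bound on the eigenvalues of $R_t$. For a vector $u$ with blocks $u^0$ and $u^n(m)$,
\begin{align}
&QF(G^{UU}_t,u)\ge c|u^0|^2\notag\\
&\qquad+c\sum_{n,m}\prob(M^n_t=m\mid Y_t)\,|u^n(m)|^2.
\label{eq:pd}
\end{align}
Only possible modes appear, so $G^{UU}_t$ is PD. The matrices $P_t$ and $\tilde P^n_t$ are Schur complements of PSD matrices and are therefore PSD. All random matrices below take finitely many values, so all expectations are finite.

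\emph{Instantaneous cost.} Expand $S_t$ into $L_t\hat S_t$ and the residuals. For $n\in\N$, the variables $C_t$, $L_t\hat S_t$ and $\tilde S^j_t$, $j\ne n$, are $\G^n_t$-measurable. By Lemma~\ref{lm:est}, all cross terms have zero mean. Thus
\begin{align}
\ee QF(C_t,S_t)&=\ee QF(L_t^\tp C_tL_t,\hat S_t)\notag\\
&\quad+\sum_{n\in\N}\ee QF(C^{nn}_t,\tilde S^n_t).
\label{eq:stage}
\end{align}

\emph{Future cost.} Expand $QF(\bP_{t+1},\chi_{t+1})$ by \eqref{eq:chi}. For $n\in\N$, all the matrices involved are $\G^n_t$-measurable, and so are $\hat S_t$ and $\varepsilon^j_t$ for $j\ne n$. Hence every cross term that contains $\varepsilon^n_t$, $n\in\N$, has zero mean.

The noise $W^{0:N}_t$ has zero mean and is independent of the switching process and $(\hat S_t,\tilde S^{1:N}_t)$ jointly. This removes the cross term between $\hat S_t$ and $\varepsilon^0_t$, and the one between $\tilde S^n_t$ and $W^n_t$. We get
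\begin{align}
&\ee QF(\bP_{t+1},\chi_{t+1})=\ee QF(\Phi_t^\tp\bP_{t+1}\Phi_t,\hat S_t)+w_t\notag\\
&\qquad+\sum_{n\in\N}\ee QF\big((D^{nn}_t)^\tp\Pi^n_{t+1}D^{nn}_t,\tilde S^n_t\big),
\label{eq:future}
\end{align}
where $w_t=\sum_{n=0}^N\tr(\ee[\Pi^n_{t+1}]\cov(W^n_t))$.

\emph{Completion of squares.} Add \eqref{eq:stage} and \eqref{eq:future}. The matrices on the right are functions of $(Y_t,M_t,\Omega_{t+1})$. Condition the terms in $\hat S_t$ on $\F^0_t$, and those in $\tilde S^n_t$ on $\F^n_t$. By Lemma~\ref{lm:ci}(ii), the sum is
\[
\ee QF(G_t,\hat S_t)+\sum_{n\in\N}\ee QF(\tilde G^n_t,\tilde S^n_t)+w_t.
\]
By \eqref{eq:P},
\begin{align}
&QF(G_t,\vecc(x,u))\notag\\
&\qquad=QF(P_t,x)+QF(G^{UU}_t,u-K_tx),
\label{eq:square}
\end{align}
and likewise for $\tilde G^n_t$. Therefore
\begin{align}
&\ee QF(C_t,S_t)+\ee QF(\bP_{t+1},\chi_{t+1})\notag\\
&\qquad=\ee QF(\bP_t,\chi_t)+w_t+\delta_t.
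\label{eq:step}
\end{align}
Summing over $t$ gives the identity. By \eqref{eq:est}, $\chi_0$ does not depend on the control, so neither does $J^*_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:relax} and Theorem~\ref{thm:identity}, $J^*_T$ is a lower bound in both problems.

The vector computed by the stated profile is a function of $H^0_t$, and the actions are square integrable. So the profile is feasible. We show by induction that the computed vector equals the vector $\hat X_t$ that Section~\ref{sec:decomp} associates with the resulting control. At $t=0$ this is \eqref{eq:est}.

If it holds at $t$, the last term of \eqref{eq:optn} is $\tilde K^n_t\tilde X^n_t$. This term has zero mean given $(\F^0_t,M^n_t)$, because $\tilde K^n_t$ is a function of $(Y_t,M^n_t)$. So the components of the applied action are
\begin{align}
\hat U_t=K_t\hat X_t,\qquad\tilde U^n_t=\tilde K^n_t\tilde X^n_t.
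\label{eq:zero}
\end{align}
Lemma~\ref{lm:est} now gives the claim at $t+1$.

By \eqref{eq:zero}, all $\delta_t$ vanish and the cost is $J^*_T$. Since $\hat X^n_t(m)$ is a function of $H^0_t$ and $\sigma(H^0_t)\subseteq\F^0_t$, the tower property gives the stated conditional mean. Finally, every optimal control has all $\delta_t=0$ and hence satisfies \eqref{eq:zero}. Together with \eqref{eq:est} and the dynamics, this determines its actions recursively.
\end{proof}

\section{Proof of Proposition \ref{prop:memory}}
\label{app:memory}

Let the global mode be constant, and let $M^1_t=M$ for all $t$, with $M$ uniform on $\{1,\dots,\kappa\}$. Packets are dropped independently with probability $1/2$. Take $d^0_U=d$ and $D^{00}_t=0$. Choose the global noise so that $X^0_0,\dots,X^0_{\kappa-1}$ are independent standard Gaussian vectors and $X^0_t=0$ afterwards. Let $X^1_0=0$ and, for $0\le s<\kappa$,
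\begin{align*}
X^1_{s+1}&=X^1_s+\ind_{\{M=s+1\}}X^0_s,\\
X^1_{\kappa+s+1}&=X^1_{\kappa+s}+\ind_{\{M=s+1\}}U^0_{\kappa+s}.
\end{align*}
Take $T=2\kappa$ and the total cost $|X^1_{2\kappa}|^2+\sum_t|U_t|^2$. Apart from the squares of the other actions, this is
\[
\sum_{s=0}^{\kappa-1}\Big(\ind_{\{M=s+1\}}|X^0_s+U^0_{\kappa+s}|^2+|U^0_{\kappa+s}|^2\Big).
\]
In Problem~\ref{pb:relaxed} these terms are minimized separately. The unique minimizer is $U^0_{\kappa+s}=-bX^0_s/(1+b)$, where $b=\prob(M=s+1\mid Y_{\kappa+s})$. By Theorem~\ref{thm:main}, every optimal profile generates these actions.

Condition on the event that all packets are lost. Then $b=1/\kappa$, so $U^0_{\kappa+s}=-X^0_s/(\kappa+1)$. With continuous memory of dimension $q$, we have $\eta_\kappa=f(X^0_{0:\kappa-1})$ and $U^0_{\kappa:2\kappa-1}=g(\eta_\kappa)$ for continuous maps $f$ and $g$. Thus $g(f(x))=-x/(\kappa+1)$ for almost every $x\in\R^{\kappa d}$, and by continuity for every $x$. So $f$ is a continuous injection of $\R^{\kappa d}$ into $\R^q$. By Brouwer's invariance of domain theorem, this requires $q\ge\kappa d$.\hfill$\square$

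\section{Proof of Theorem \ref{thm:iff}}
\label{app:iff}

Lemma~\ref{lm:examples}(c) and Theorem~\ref{thm:main} show that (a) implies (b), and (b) implies (c) directly. Suppose that \eqref{eq:star} fails for some $n$ and $t\ge1$. We construct a system that violates (c).

\emph{Step 1: An event that the missed modes help to predict.}
For $\mathcal{K}\subseteq\N\setminus\{n\}$, let
\[
\Delta_{\mathcal K}=\big(M^0_{0:t},M^n_t,(M^k_{0:t})_{k\in\mathcal K}\big).
\]
Add the other local histories one at a time, and then $M_{t+1}$. If each addition were independent of $M^n_{0:t-1}$ given $\Delta_\emptyset$ and the earlier additions, (R1) would give \eqref{eq:star}. Hence there are a set $\mathcal K$ and an indicator $F$ of one of the forms
\begin{itemize}
\item[(A)] $F=\ind_{\{M^j_{0:t}=\mu_{0:t}\}}$ with $j\in\N\setminus(\mathcal K\cup\{n\})$,
\item[(B)] $F=\ind_{\{M_{t+1}=\mu\}}$,
\end{itemize}
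and a value $z$ of $\Delta_{\mathcal K}$, such that $\ee[F\mid\Delta_{\mathcal K},M^n_{0:t-1}]$ has conditional variance $\sigma^2>0$ given $\Delta_{\mathcal K}=z$.

\emph{Step 2: The system.}
Take $T=t+1$ and scalar actions. The global plant is noiseless, with $X^0_s=\vecc(1,0)$ for $s\le t$ and $X^0_{t+1}=\vecc(1,U^0_t)$. Plant $n$ is scalar, and its state is zero except for
\[
X^n_t=V+W,\qquad V:=U^n_{t-1},
\]
where $W=W^n_{t-1}$ is standard Gaussian. In case (A), plant $j$ has $X^j_0=1$ and $X^j_{s+1}=\ind_{\{M^j_s=\mu_s\}}X^j_s$, so that $X^j_{t+1}=F$. All other states are zero.

In both cases, $F$ is a linear function of $X_{t+1}$ with coefficients that depend on $M_{t+1}$. So, for $r\in(0,1)$, we may take as total cost
\[
rV^2+\tfrac12(U^0_t)^2+\tfrac12(U^0_t-2F)^2
\]
plus the squares of all other actions. The third term is the state cost at time $t+1$. The displayed expression equals $rV^2+(U^0_t-F)^2+F^2$.

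Let $O$ consist of $Y_t$, of $Z^j_{0:t}$ in case (A), and of $M^n_{0:t-1}$ when $\Gamma^n_t=1$. It is a fixed function of the switching process. Put
\[
p=\ee[F\mid O],\qquad J^\circ=\ee[(F-p)^2+F^2].
\]
Under any profile, $V$ is a function of $Y_{t-1}$, $M^n_{0:t-1}$ and, in case (A), $Z^j_{0:t-1}$. Since $C^0$ sees $V+W$ only when $\Gamma^n_t=1$, the action $U^0_t$ is a function of $(O,W)$. The noise $W$ is independent of $(O,F)$, so $F-p$ is orthogonal to $U^0_t-p$. Hence
\begin{align}
J_T-J^\circ\ge r\ee[V^2]+\ee[(U^0_t-p)^2],
\label{eq:excess}
\end{align}
with equality when the other actions are zero.

\emph{Step 3: A nonlinear profile.}
Number the values of $M^n_{0:t-1}$ from $1$ to $\ell$, and let $V$ be $a>0$ times the number of the realized value. If $\Gamma^n_t=0$, then $C^0$ knows $p$ and applies it. If $\Gamma^n_t=1$, it decodes $M^n_{0:t-1}$ by rounding $Z^n_t/a$ and applies the corresponding value of $p$, or $0$ if the decoded value is impossible. All other actions are zero.

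Then $|U^0_t-p|\le1$, and $U^0_t=p$ unless $|W|\ge a/2$. That event has probability at most $2e^{-a^2/8}$. With $a^2=8\ln(1/r)$,
\begin{align}
J_T-J^\circ\le8\ell^2r\ln(1/r)+2r.
\label{eq:upper}
\end{align}

\emph{Step 4: Switched affine profiles.}
Let $\mathcal E$ be the event that $\Delta_{\mathcal K}=z$ and that, at times $0,\dots,t$, the links in $\mathcal K$ are always up, link $n$ is up only at time $t$, and all other links are down. By the hypotheses on the links, $\prob(\mathcal E)>0$ and $p=\ee[F\mid\Delta_{\mathcal K},M^n_{0:t-1}]$ on $\mathcal E$. Moreover, $p$ has conditional variance $\sigma^2$ given $\mathcal E$.

On $\mathcal E$, every component of $H^0_t$ other than $Z^n_t$ is constant. So a switched affine profile has $U^0_t=g(V+W)+g'$ on $\mathcal E$, for constants $g,g'$. Let $v$ be the conditional standard deviation of $V$ given $\mathcal E$. Since $W$ is independent of $(V,p,\mathcal E)$,
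\[
\ee[(U^0_t-p)^2\mid\mathcal E]\ge g^2+(\sigma-|g|v)^2\ge\frac{\sigma^2}{1+v^2}.
\]
The first inequality uses the triangle inequality for standard deviations, and the second minimizes over $|g|$. By \eqref{eq:excess} and the inequality of arithmetic and geometric means,
\begin{align}
J_T-J^\circ&\ge\prob(\mathcal E)\Big(rv^2+\frac{\sigma^2}{1+v^2}\Big)\notag\\
&\ge\prob(\mathcal E)(2\sigma\sqrt r-r).
\label{eq:lower}
\end{align}
None of $J^\circ$, $\ell$, $\sigma$ and $\prob(\mathcal E)$ depends on $r$. For small $r$, the bound \eqref{eq:lower} strictly exceeds the bound \eqref{eq:upper}. So (c) fails.\hfill$\square$

\section{Proof of Theorem \ref{thm:inf}}
\label{app:inf}

We first bound the local blocks of $P_t$ by $\tilde P^n_t$.

\begin{lemma}\label{lm:dom}
Fix $n\in\N$ and a value of $Y_t$. For vectors $y(m)$ indexed by the possible modes of plant $n$, let $x[y]$ have the shape of $\hat X_t$, with $y(m)$ in the blocks of plant $n$ and zeros elsewhere. Then
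\[
QF(P_t,x[y])\le\ee\big[QF(\tilde P^n_t,y(M^n_t))\mid Y_t\big].
\]
\end{lemma}
\begin{proof}
Both sides vanish at $T+1$. Assume the claim at $t+1$. Let $u$ have the shape of $\hat U_t$, with block $(n,m)$ equal to $\tilde K^n_t(Y_t,m)y(m)$ and zeros elsewhere. Put $\zeta=\vecc(x[y],u)$ and
\[
s=\vecc\big(y(M^n_t),\tilde K^n_ty(M^n_t)\big),\qquad v=D^{nn}_ts.
\]
By \eqref{eq:square} and \eqref{eq:G},
\begin{align*}
&QF(P_t,x[y])\le QF(G_t,\zeta)\\
&\qquad=\ee\big[QF(C^{nn}_t,s)+QF(\bP_{t+1},\Phi_t\zeta)\mid Y_t\big].
\end{align*}
Only the blocks of plant $n$ in $\Phi_t\zeta$ can be nonzero. If $\Gamma^n_{t+1}=1$, the last quadratic form is $QF(\Pi^n_{t+1},v)$. If $\Gamma^n_{t+1}=0$, it is
\[
QF(P_{t+1},x[y'])+QF\big(\tilde P^n_{t+1},v-y'(M^n_{t+1})\big),
\]
where $y'(m')=\ee[v\mid Y_{t+1},M^n_{t+1}=m']$. In this case $\tilde P^n_{t+1}=\Pi^n_{t+1}$ is a function of $(Y_{t+1},M^n_{t+1})$. By the induction hypothesis and the orthogonality of conditional expectation, the mean of the last display given $Y_{t+1}$ is at most $\ee[QF(\Pi^n_{t+1},v)\mid Y_{t+1}]$.

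Combining the two cases with \eqref{eq:Gt} gives
\[
QF(P_t,x[y])\le\ee[QF(\tilde G^n_t,s)\mid Y_t].
\]
By the choice of $s$, $QF(\tilde G^n_t,s)=QF(\tilde P^n_t,y(M^n_t))$.
\end{proof}

\emph{Monotonicity.} The matrices $G_t$ and $\tilde G^n_t$ are nondecreasing in $\bP_{t+1}$ in the PSD order. By \eqref{eq:square}, so is $\bP_t$. Since $\bP_{[0]}=0$, the sequences $\bP_{[k]}$, $h_k$ and $\rho_k$ are nondecreasing. With $h_\infty=\lim_kh_k$, monotone convergence gives $\rho=\sum_\theta\nu(\theta)h_\infty(\theta)$.

\emph{Averaging.} For every function $h\ge0$,
\begin{align}
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\ee h(\Theta_t)=\sum_\theta\nu(\theta)h(\theta).
\label{eq:avg}
\end{align}
Indeed, the Ces\`aro means of $\prob(\Theta_t=\theta)$ converge to $\nu(\theta)$ by positive recurrence. Invariance of $\nu$ gives $\prob(\Theta_t=\theta)\le\nu(\theta)/\nu(\theta^\circ)$. So \eqref{eq:avg} follows from dominated convergence if the right side is finite, and from Fatou's lemma otherwise.

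\emph{Lower bound.} Fix $k$. By Theorem~\ref{thm:main}, \eqref{eq:Jstar} and monotonicity, every profile satisfies
\[
J_T\ge\sum_{t=1}^{T+1}\ee h_{T+1-t}(\Theta_t)\ge\sum_{t=1}^{T+1-k}\ee h_k(\Theta_t).
\]
By \eqref{eq:avg}, its average cost is at least $\rho_k$, and hence at least $\rho$. This settles the case $\rho=\infty$.

\emph{Convergence.} Let $\rho<\infty$. Since $\nu(\theta)>0$ and each $\Sigma^n$ is PD, $\Pi^n_{[k]}(\theta)$ is bounded in $k$ for all $n$ and $\theta$. The expectation in \eqref{eq:Gt} involves finitely many reachable values of $\Theta_{t+1}$, so each $\tilde P^n_{[k]}(\theta)$ is bounded too.

The diagonal block of $P_{[k]}(\theta)$ for plant $0$ is $\Pi^0_{[k]}(\theta)$. Lemma~\ref{lm:dom} bounds its other diagonal blocks. A PSD matrix is bounded by its trace, so $\bP_{[k]}(\theta)$ is bounded and, being monotone, converges to some $\bP_{[\infty]}(\theta)$.

At each $\theta$, the recursions involve finite sums, and the inverted matrices are bounded below uniformly in $k$ by \eqref{eq:pd} and the positivity of $R$. Hence the gains converge and $\bP_{[\infty]}$ is a fixed point.

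\emph{Attainment.} The derivation of \eqref{eq:step} applies with $\bP_t=\bP_{[\infty]}(\Theta_t)$. As in the proof of Theorem~\ref{thm:main}, the strategies with the limiting gains make every $\delta_t$ zero. Summing \eqref{eq:step} and dropping the nonnegative terminal term gives
\[
J_T\le\ee QF(\bP_{[\infty]}(\theta^\circ),\chi_0)+\sum_{t=1}^{T+1}\ee h_\infty(\Theta_t).
\]
By \eqref{eq:avg}, the average cost of these strategies is at most $\rho$.\hfill$\square$

\end{document}
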